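# Oscillating first-order terms in the large connectivity expansion of two-sublattice spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boschi and Parisi gave evidence that the $1/z$ correction to the free energy of the Erdős–Rényi spin glass stays finite at zero temperature. They suggested that for Poissonian connectivities the limits $z\to\infty$ and $T\to0$ may be exchanged. We construct Poissonian lattices on which the exchange fails at first order. They can be obtained by attaching to an Erdős–Rényi graph an arbitrarily small fraction of mutually non-adjacent sites of lower mean connectivity. On these lattices we exhibit two coupling laws whose free energies agree to any prescribed order in $1/z$ at every $T>0$, and whose ground state energies differ at order $1/z$. We compute the difference up to an arbitrarily small relative error. In a field $0<|h|\le1$ it oscillates with $h\sqrt z$. For $\pm1$ couplings on strongly unbalanced bipartite graphs, with fixed connectivity on the larger side, we also prove even–odd oscillations of order $1/z$. The proofs do not use replicas.

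## 1. Introduction

Spin glasses on sparse random graphs [2] approach the Sherrington–Kirkpatrick (SK) model [1] when the connectivity $z$ grows. This is a theorem at positive temperature [7] and for ground states [8]. The Mézard–Parisi formula at finite $z$ has recently been proved as well [9], but it is hard to evaluate. The expansion

$$f(z,T)=f_0(T)+\frac{f_1(T)}{z}+\cdots \tag{1}$$

therefore remains a natural way to study finite connectivity.

With one or two steps of replica symmetry breaking, $f_1(T)$ diverges as $T\to0$ [3, 4]. Boschi and Parisi [5] gave analytical and numerical evidence that the divergences cancel with infinitely many steps. They left open whether the limit of $f_1(T)$ is the correction to the ground state energy. One reason for doubt is that Boettcher [6] observed numerically an even–odd oscillation of the ground state energy on regular graphs, which (1) does not describe. No oscillation was seen on Poissonian graphs, and [5] suggests that there the two limits may commute.

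In this paper we show that Poissonian connectivities do not guarantee this. Our lattices consist of an Erdős–Rényi core and of outer sites linked only to the core. The outer sites and their bonds can be an arbitrarily small fraction of the total. For discrete couplings, the ground state energy then contains a term of order $1/z$ which depends on the spacing of the allowed couplings and oscillates in a field. At positive temperature the expansion is blind to this term. Our results do not decide the question for the unmodified Erdős–Rényi graph or for the random regular graph.

If the core spins were frozen, the new term would be the classical lattice correction to the central limit theorem [12]. The difficulty is that the core spins are optimized. In the SK model, optimization is predicted to deplete the small local fields [10], and such a pseudogap would remove the term from order $1/z$. We prove that on our outer sites there is no depletion, down to the lattice spacing $z^{-1/2}$.

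The proof is an induction on scales. A small entropy of the core forces a flat distribution of the outer fields, and a flat distribution forces a still smaller entropy. We borrow three general tools: the control of selection bias by mutual information [13], the semigroup approach to Sobolev embeddings [14], and the Lindeberg method [15]. Without core bonds, our model is a diluted version of the bipartite spin glass [11].

Section 2 defines the model and states the results. Section 3 studies the local fields. Section 4 evaluates the first-order terms at $T=0$. The appendices construct the coupling laws and give the estimates at positive temperature.

## 2. The large $z$ expansion for the two-sublattice model

### 2.1 The model

Fix $\alpha>0$, $\lambda\ge0$ and a field $h\in[-1,1]$. There are $N$ core spins $\sigma_i=\pm1$ and $M=\lceil\alpha N\rceil$ outer spins $\tau_a=\pm1$.

The core has a Poisson number of bonds, with mean $\lambda zN/2$, each with two independent uniform endpoints. The outer site $a$ has $d_a$ bonds, which end at independent uniform core sites $i(a,k)$. On the *Poissonian lattice* the $d_a$ are independent Poisson variables of mean $z$. On the *lattice with fixed connectivity*, $d_a=z$.

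Each bond has strength $J/\sqrt z$. The $J$'s are independent, with a symmetric law $\nu$ such that $\mathbb EJ^2=1$ and $\mathbb EJ^4\le3$. This includes binary and Gaussian couplings. The Hamiltonian is

$$-H=U(\sigma)+\sum_a\tau_aS_a(\sigma),$$

$$U(\sigma)=\frac1{\sqrt z}\sum_{\text{core bonds}}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i,\qquad S_a(\sigma)=h+\frac1{\sqrt z}\sum_{k\le d_a}J_{ak}\sigma_{i(a,k)}. \tag{2}$$

With $Z=\sum_{\sigma,\tau}\mathrm e^{-H/T}$ we define

$$f(z,T)=-\lim_N\frac TN\,\mathbb E\ln Z,\qquad e(z)=f(z,0)=\lim_N\frac1N\,\mathbb E\min H .$$

Our estimates hold for all large $N$, so we do not need the thermodynamic limit to exist. We take $\lim_N$ along a fixed free ultrafilter, which gives the ordinary limit whenever there is one.

### 2.2 The results

For every $\varepsilon\in(0,1/10]$ there is a constant $L(\varepsilon)$ such that the three theorems below hold whenever

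$$\alpha\ge\varepsilon,\qquad \alpha+\lambda\ge L(\varepsilon). \tag{3}$$

The parameters $\alpha$ and $\lambda$ stay fixed as $z\to\infty$. If $\alpha=\varepsilon$ and $\lambda$ is large, all but a fraction $\varepsilon$ of the sites and bonds belong to the Erdős–Rényi core. If $\lambda=0$ and $\alpha$ is large, the graph is bipartite.

We call $\nu$ a *lattice law of span $b$* if its support is a finite subset of $b\mathbb Z$ containing two points at distance $b$. For every $m$ there are symmetric lattice laws whose first $m$ moments are those of the standard Gaussian (Appendix A). Let $\varphi$ be the standard Gaussian density. Let $\{y\}$ be the fractional part of $y$, and put

$$\mathcal B(y)=\{y\}^2-\{y\}+\frac16=\sum_{n\ge1}\frac{\cos2\pi ny}{\pi^2n^2}.$$

**Theorem 1.** *Consider the Poissonian lattice under (3), with $|h|\le1$. Let $\nu$ be a symmetric lattice law of span $b$ whose first $m$ moments are Gaussian, where $m\ge160$ is even. Let the subscript $G$ denote Gaussian couplings. Then, as $z\to\infty$,*

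$$f_\nu(z,T)-f_G(z,T)=O(z^{-m/2})\qquad\text{for every }T>0, \tag{4}$$

*whereas*

$$e_\nu(z)-e_G(z)=\theta_z\,\frac{\alpha\,\varphi(h)\,b^2}{z}\;\mathcal B\!\left(\frac{h\sqrt z}{b}\right)+o\!\left(\frac1z\right),\qquad|\theta_z-1|\le\varepsilon. \tag{5}$$

Thus $z(f_\nu-f_G)$ tends to zero at every positive temperature. At $T=0$ it stays above a positive constant if $h=0$, and it oscillates in sign with non-vanishing amplitude if $h\neq0$. The exchange of limits at first order therefore fails for at least one of the two laws.

The next theorem concerns the binary couplings used in [5]. Let $s_0(z)=\lim_NN^{-1}\mathbb E\ln\#\{\text{ground states}\}$.

**Theorem 2.** *Consider the Poissonian lattice under (3), with $J=\pm1$.*

*(a) Let $h=0$. For large $z$, the ratio of $s_0(z)$ to $\alpha\ln2/\sqrt{2\pi z}$ lies in $[1-\varepsilon,1+\varepsilon]$. There are no functions $f_0,f_1$ such that $f(z,T)=f_0(T)+f_1(T)/z+o(1/z)$ uniformly on an interval $[0,T_*]$ with $T_*>0$.*

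*(b) For almost every $h\in[-1,1]$ there are no numbers $e_0,e_1$ such that $e(z)=e_0+e_1/z+o(1/z)$.*

**Theorem 3.** *Consider the lattice with fixed connectivity under (3), with $\lambda=0$, $h=0$ and $J=\pm1$. Then $f(z+1,T)-f(z,T)=O(z^{-2})$ for every $T>0$. For all large even $z$, however, $|e(z)|\ge\alpha/2$ and*

$$(1-\varepsilon)\frac{|e(z)|}{2z}\le e(z)-e(z\pm1)\le(1+\varepsilon)\frac{|e(z)|}{2z}. \tag{6}$$

## 3. Behaviour of the local fields at low temperature

This section applies to both lattices. Throughout it, $c$ and $C$ denote positive absolute constants.

### 3.1 The general formalism

Optimizing over the outer spins leaves

$$W(\sigma)=U(\sigma)+\sum_a|S_a(\sigma)|,\qquad \max W=-\min H .$$

The number of nearly optimal core configurations is controlled by the nondecreasing function

$$D(T)=\frac1M\,\mathbb E\Big[T\ln\sum_\sigma\mathrm e^{W(\sigma)/T}-\max W\Big].$$

A *sample* is a random core configuration $\hat\sigma$, which may depend on the disorder in any way. Its deficit and its entropy are

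$$\Delta=\frac1M\,\mathbb E[\max W-W(\hat\sigma)],\qquad\Sigma=\frac1M\,\mathrm{Ent}(\hat\sigma\mid\text{disorder}),$$

where $\mathrm{Ent}$ is the conditional Shannon entropy.

Choose an outer site $a$ uniformly. Let $\hat P$ be the law of the unordered list $\xi=(J_{ak}\hat\sigma_{i(a,k)})_{k\le d_a}$. For a deterministic configuration this list has a law $P$ which does not depend on the configuration, because $\nu$ is symmetric. Since $\hat P\le2^NP$, we can define

$$u=\frac{d\hat P}{dP},\qquad g=\sqrt u,\qquad S=h+\frac1{\sqrt z}\sum_k\xi_k,\qquad B_x=\{|S|\le x\}.$$

Norms are taken in $L^2(P)$.

We use two elementary estimates. The first is that, for $\alpha\ge\varepsilon$,

$$\mathbb E\max_\sigma\sum_a|S_a(\sigma)-h|\le AM,\qquad A=\sqrt{2(1+1/\varepsilon)}. \tag{7}$$

Indeed, given the graph and the $|J|$'s, this is a maximum of $2^{N+M}$ centered sub-Gaussian variables, one for each $(\sigma,\tau)$. Their common variance proxy has mean $M$.

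For the second, let $Y_n=z^{-1/2}(J_1+\dots+J_n)$. The moment assumptions give $|\mathbb E\mathrm e^{ikJ}|\le\mathrm e^{-3k^2/8}$ for $|k|\le1$. Esseen's inequality [12] bounds the probability of an interval of length $2x$ by $Cx\int_{|k|\le1/x}|\mathbb E\mathrm e^{ikY_n}|\,dk$. Hence

$$\sup_y\mathbb P(|Y_n-y|\le x)\le Cx\sqrt{\frac z{n+1}}\qquad(x\ge z^{-1/2}). \tag{8}$$

When $n$ is Poisson or binomial, we combine (8) with $\mathbb E(n+1)^{-1}\le1/\mathbb En$.

We now define the *refreshment* of an outer site for a time $t\in(0,\infty]$. Each of its bonds is deleted with probability $1-\mathrm e^{-t}$, and fresh independent bonds are added. On the Poissonian lattice their number is Poisson with mean $(1-\mathrm e^{-t})z$. With fixed connectivity it equals the number deleted.

Refreshment is a reversible Markov semigroup. On lists it induces self-adjoint operators $0\le K_t\le1$ on $L^2(P)$, and $K_\infty$ is the average under $P$. Applying (8) to the fresh bonds gives, for $x\ge z^{-1/2}$ and $t\le1$,

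$$P(B_x)\le Cx,\qquad K_t1_{B_x}\le Cx\,t^{-1/2}.$$

Since $(K_tv)^2\le K_t(v^2)$ and $K_t$ is self-adjoint, every $v\in L^2(P)$ satisfies

$$\|1_{B_x}K_tv\|\le C\sqrt x\;t^{-1/4}\|v\|. \tag{9}$$

Finally, for a given sample and $t\in[0,\infty]$, put

$$\kappa(t)=\inf_{T>0}\frac{D(T)+\Delta+A\min(t,1)}{T}.$$

The rest of this section proves the following statement.

**Proposition 4.** *For every $\varepsilon\in(0,1/10]$ there are $L(\varepsilon)$ and $z_0(\varepsilon)$ with the following properties. Assume (3), let $z\ge z_0$, and let $N$ be large enough.*

*(i) $D(T)\le T^{5/2}$ for $z^{-1/3}\le T\le1$.*

*(ii) Every sample satisfies $\Sigma\le\kappa(t)\le t^{3/5}$ for $\max(\Delta,1/z)\le t\le1$.*

*(iii) Let $z^{-1/2}\le x\le1$ and $\Delta\le x^2$. Then $\hat P(B_x)\le Cx$. Moreover $|\hat P(B)/P(B)-1|\le\varepsilon/4$ for every $B\subset B_x$ with $P(B)\ge x/5$.*

### 3.2 From small entropy to a flat distribution

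**Lemma 5.** *Every sample satisfies $\Sigma\le\kappa(0)$ and, for $0<t\le\infty$,*

$$\|g\|^2-\|K_tg\|^2\le\kappa(t),\qquad\|g-\sqrt{K_{2t}u}\|^2\le\kappa(t). \tag{10}$$

*Proof.* Let $X_a$ denote the bonds of site $a$, with their endpoints and couplings. After $\hat\sigma$ has been drawn, refresh all the outer sites independently for a time $t$. This produces bonds $X'_a$, fields $S_a'$, and a function $W'$ with the same law as $W$. Let $\mathcal G$ be generated by the core bonds and all the $X_a'$.

Given $\hat\sigma$ and the original disorder, $S'_a(\hat\sigma)-h$ has mean $\mathrm e^{-t}(S_a(\hat\sigma)-h)$. Jensen's inequality and (7) give

$$\mathbb EW'(\hat\sigma)\ge\mathbb EW(\hat\sigma)-AM\min(t,1).$$

By the Gibbs variational principle, for every $T>0$,

$$\mathrm{Ent}(\hat\sigma\mid\mathcal G)\le\mathbb E\ln\sum_\sigma\mathrm e^{W'(\sigma)/T}-\frac{\mathbb EW'(\hat\sigma)}T\le M\,\frac{D(T)+\Delta+A\min(t,1)}T .$$

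For $t=0$ this proves the first claim.

Given $\mathcal G$, the $X_a$ are independent. By reversibility, $X_a$ is distributed as a refreshment of $X'_a$. The chain rule for mutual information then gives

$$\sum_aI(\hat\sigma;X_a\mid\mathcal G)\le I(\hat\sigma;(X_a)_a\mid\mathcal G)\le\mathrm{Ent}(\hat\sigma\mid\mathcal G)\le M\kappa(t).$$

The $a$-th term is the relative entropy between two laws of $(\mathcal G,\hat\sigma,X_a)$. The first is the true law. In the second, $X_a$ is redrawn as a refreshment of $X'_a$, without looking at $\hat\sigma$.

Map both laws to the pair of lists $(\xi,\xi')$ formed from $(X_a,X_a')$ and $\hat\sigma$, and average over $a$. Let $Q(d\xi,d\xi')=P(d\xi)K_t(\xi,d\xi')$, which is symmetric. The two resulting laws are $u(\xi)Q$ and $(K_tu)(\xi')Q$. Relative entropy decreases under mapping and averaging, and it dominates the squared Hellinger distance. Therefore

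$$\int\Big(g(\xi)-\sqrt{K_tu(\xi')}\Big)^2dQ\le\kappa(t).$$

The best approximation of $g(\xi)$ by a function of $\xi'$ is $K_tg(\xi')$. This gives the first inequality in (10). The second follows because the Hellinger distance decreases on passing to the $\xi$-marginals, which are $uP$ and $(K_{2t}u)P$. ∎

Let $\eta\in(0,1/2]$ and put $T_t=A\eta^{-2}t^{2/5}$. For $t\le1$ our induction hypothesis is

$$D(T_t)\le At. \tag{H$_t$}$$

Choosing $T=T_t$ in the definition of $\kappa$ shows that

$$(\mathrm H_t)\ \text{ and }\ \Delta\le t\quad\Longrightarrow\quad\kappa(t)\le3\eta^2t^{3/5}. \tag{11}$$

**Lemma 6.** *Let $z^{-1/2}\le x\le1$, and assume $(\mathrm H_t)$ for $x^2\le t\le1$. Every sample with $\Delta\le x^2$ satisfies*

$$\Big|\sqrt{\hat P(B)}-\sqrt{P(B)}\Big|\le C\eta\sqrt x\qquad\text{for all }B\subset B_x .$$

*Proof.* Since $0\le K_t\le1$, we have $\|(1-K_t)g\|^2\le\|g\|^2-\|K_tg\|^2$. By (10) and (11), this is at most $3\eta^2t^{3/5}$ for $x^2\le t\le1$.

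Let $\bar g=\int g\,dP$. Since $\kappa(\infty)=\kappa(1)$, the case $t=\infty$ of (10) gives

$$0\le1-\bar g\le1-\bar g^2=\|g-\bar g\|^2\le3\eta^2 .$$

Put $t_j=2^jx^2$ and choose $n$ with $1/2<t_n\le1$. Then

$$g-\bar g=(1-K_{t_0})g+\sum_{j<n}K_{t_j}(1-K_{t_j})g+K_{t_n}(g-\bar g).$$

We multiply by $1_{B_x}$ and use (9) and $P(B_x)\le Cx$:

$$\|1_{B_x}(g-1)\|\le C\eta\,x^{3/5}+C\eta\sqrt x\sum_{j<n}t_j^{3/10-1/4}+C\eta\sqrt x\le C\eta\sqrt x .$$

The claim follows from $\hat P(B)=\|1_Bg\|^2$ and the triangle inequality. ∎

We now fix $\eta=\eta(\varepsilon)$ so small that the conclusion of Lemma 6 implies that of Proposition 4(iii).

### 3.3 From a flat distribution to small entropy

Let $q$ be the fraction of core sites on which two configurations $\sigma,\sigma'$ differ. Let $\langle\cdot\rangle$ be the average over independent configurations with weight proportional to $\mathrm e^{W/T}$. Let $\langle\cdot\rangle_-$ be the same average with the outer site $1$ removed. Write $\mathsf s(v)=-v\ln v-(1-v)\ln(1-v)$.

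**Lemma 7.** *Let $T\le T_1$, $v\le1/4$ and $c_1>0$. Suppose that the event $q(1-q)\le v$ has probability at least $c_1$ under $\mathbb E\langle\cdot\rangle$ or under $\mathbb E\langle\cdot\rangle_-$. Then*

$$D(T)\le\frac T\alpha\,\mathsf s(2v)+O(N^{-1/2}).$$

*The error may depend on $c_1$ and on the parameters of the model, but it is uniform in $T$ and $v$.*

*Proof.* Removing one outer site changes $MD(T)$ by an amount bounded in $N$ and $T$. The same argument therefore covers both cases, and we give it for the first.

With probability at least $c_1/2$, there is a $\sigma$ such that the set $\{\sigma':q(1-q)\le v\}$ has Gibbs mass at least $c_1/2$. This set has at most $2\mathrm e^{N\mathsf s(2v)}$ elements. On that event,

$$T\ln\sum_\sigma\mathrm e^{W(\sigma)/T}-\max W\le TN\mathsf s(2v)+T\ln(4/c_1).$$

Adding or removing a bond changes the left side by at most $2|J|/\sqrt z$. The Efron–Stein inequality and its Poisson version show that its variance is $O(N)$. Chebyshev's inequality then bounds its mean as claimed. ∎

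*Proof of Proposition 4.* It suffices to prove $(\mathrm H_t)$ for $1/z\le t\le1$. Part (i) then follows because $At\le T_t^{5/2}$ and $T_{1/z}\le z^{-1/3}$ for large $z$. Parts (ii) and (iii) follow from Lemma 5, (11) and Lemma 6.

*The inductive step.* We find $t_0=t_0(\varepsilon)\le1/2$ with the following property: if $1/z\le t\le t_0$ and $(\mathrm H_s)$ holds for $2t\le s\le1$, then $(\mathrm H_t)$ holds.

Put $T=T_t$. For small $t_0$ we have $z^{-2/5}\le T\le1/10$. Draw $\hat\sigma$ with weight $\mathrm e^{W/T}$. For this sample $T\Sigma-\Delta=D(T)\ge0$. Lemma 5 gives $T_{2t}\Sigma\le D(T_{2t})+\Delta$. Hence

$$\Delta\le\frac{2At}{2^{2/5}-1}\le7At\le T^2 .$$

Since also $T^2\ge2t$, Lemma 6 applies with $x=T$. The Berry–Esseen theorem gives $P(B_T)\ge T/5$ for large $z$. Therefore $\hat P(B_T)\ge T/10$.

We now bound the same probability from above. By symmetry among the outer sites and Jensen's inequality,

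$$\hat P(B_T)=\mathbb E\,\frac{\big\langle1_{|S_1|\le T}\,\mathrm e^{|S_1|/T}\big\rangle_-}{\big\langle\mathrm e^{|S_1|/T}\big\rangle_-}\le3\,\mathbb E\Big\langle1_{|S_1(\sigma)|\le T}\;\mathrm e^{-|S_1(\sigma')|/T}\Big\rangle_- . \tag{12}$$

The bonds of site $1$ are independent of $\langle\cdot\rangle_-$. Fix $\sigma$ and $\sigma'$. Let $n$ and $n'$ count the bonds of site $1$ that end where the two configurations agree and differ, respectively. These counts are Poisson or binomial, with means $(1-q)z$ and $qz$. Given the counts,

$$S_1(\sigma)=h+Y+Y',\qquad S_1(\sigma')=h+Y-Y',$$

where $Y$ and $Y'$ are independent and distributed as $Y_n$ and $Y_{n'}$.

If both fields lie in prescribed intervals of length $2T$, so do $Y$ and $Y'$. By (8) and the Cauchy–Schwarz inequality, this has probability at most $CT^2/\sqrt{q(1-q)}$. It also has probability at most $CT$. We sum over consecutive intervals for $S_1(\sigma')$ in (12) and obtain

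$$\frac1{10}\le C\,\mathbb E\Big\langle\min\Big(1,\frac T{\sqrt{q(1-q)}}\Big)\Big\rangle_- .$$

Thus $q(1-q)\le C_1T^2$ with probability at least $c_1$, for absolute constants $C_1$ and $c_1$. For small $t_0$, Lemma 7 gives

$$D(T_t)\le\varepsilon^{-1}T_t\,\mathsf s(2C_1T_t^2)+O(N^{-1/2}).$$

The first term is $O(t^{6/5}\ln(1/t))$, with a constant depending only on $\varepsilon$. It is at most $At/2$ if $t_0$ is small. The second term is at most $A/(2z)$ for large $N$. This proves $(\mathrm H_t)$.

*The initial step.* It remains to prove $(\mathrm H_t)$ for $t_0\le t\le1$. By monotonicity, $D(T_1)\le At_0$ suffices. If $\alpha\ge L/2$ and $L$ is large, this follows from $D(T_1)\le T_1\ln2/\alpha$.

Otherwise $\lambda\ge L/2$. We work at $T=T_1\ge2$. Let $U_0$ be the bond part of $U$. Put $\gamma=\langle\sigma_i\sigma_j\rangle$ for independent uniform sites $i,j$, and put $\vartheta=\tanh(J/(T\sqrt z))$ for an independent $J$. The Poisson formula for adding one bond, followed by averaging over the sign of $J$, gives

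$$\mathbb E\langle U_0\rangle=\frac{\lambda zN}2\,\mathbb E\Big[\frac J{\sqrt z}\,\frac{\gamma+\vartheta}{1+\gamma\vartheta}\Big]=\frac{\lambda N}2\,\mathbb E\Big[\sqrt z\,J\vartheta\,\frac{1-\gamma^2}{1-\gamma^2\vartheta^2}\Big]\ge\frac{\lambda N}T\,\mathbb E\langle q(1-q)\rangle .$$

Here we used $\mathbb E[\sqrt zJ\vartheta]\ge1/T-1/(T^3z)\ge1/(2T)$ and $\mathbb E(1-\gamma^2)=4\,\mathbb E\langle q(1-q)\rangle$.

The argument for (7) gives $\mathbb E\max U_0\le N\sqrt\lambda$. Hence $q(1-q)\le2T_1/\sqrt\lambda$ with probability at least $1/2$. Lemma 7 now gives $D(T_1)\le At_0$ if $L$ and $N$ are large.

Starting from $[t_0,1]$, finitely many applications of the inductive step to dyadic ranges of $t$ reach $t=1/z$. ∎

## 4. Evaluation of the first-order terms at $T=0$ and conclusions

In this section constants may depend on $\varepsilon,\alpha,\lambda$ and $\nu$. They do not depend on $z$, on $N$ or on the sample. For each $z$ we take $N$ large.

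### 4.1 Lattice and Gaussian couplings

We work on the Poissonian lattice. For Gaussian couplings let $\mu$ be Lebesgue measure. For a lattice law put $\ell=b/\sqrt z$, and let $\mu$ give mass $\ell$ to each point of $h+\ell\mathbb Z$. Set $x=z^{-0.49}$.

We first show that on $[-x,x]$ the law of the local field is close to a multiple of $\mu$.

**Lemma 8.** *Let $z$ be large. For every sample with $\Delta\le x^2$ there is a number $\rho$, with $|\rho/\varphi(h)-1|\le\varepsilon/2$, such that*

$$\Big|\int\psi(S)\,d\hat P-\rho\int\psi\,d\mu\Big|\le Cz^{-1.005}$$

*for all $\psi$ supported in $[-x,x]$ with $|\psi|\le x$.*

*Proof.* Put $t=z^{-0.9}$, $\tilde u=K_{2t}u$ and $\tilde P=\tilde uP$. By (10) and Proposition 4(ii), $\|g-\sqrt{\tilde u}\|\le z^{-0.27}$. By Proposition 4(iii), $\|1_{B_x}g\|\le Cz^{-0.245}$. The Cauchy–Schwarz inequality gives

$$\int_{B_x}|u-\tilde u|\,dP\le Cz^{-0.515}. \tag{13}$$

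With $R=z^{-0.44}$, the same two estimates give $\tilde P(B_{3R})\le CR$.

Under $\tilde P$ we can write $S=V+Y_n$. Here $Y_n$ comes from the fresh bonds and is independent of $V$, and $n$ is Poisson with mean $(1-\mathrm e^{-2t})z$. In the lattice case $V\in h+\ell\mathbb Z$.

We have $tz=z^{0.1}$, $R=z^{0.01}\sqrt t$, and $\mathbb EY_n^{2k}\le C_kt^k$ for every $k$. Hence $n\ge tz$ and $|Y_n|\le R$ with probability $1-O(z^{-10})$. When we compute the law of $S$ on $[-x,x]$, we may therefore restrict to the event

$$\Omega=\{n\ge tz,\ |V|\le2R\}$$

at a cost $O(z^{-10})$. By independence, $\Omega$ has probability at most $2\tilde P(B_{3R})\le CR$.

The bound $|\mathbb E\mathrm e^{ikJ}|\le\mathrm e^{-ck^2}$ holds for all $k$ in the Gaussian case, and for $|k|\le\pi/b$ in the lattice case. Fix $n\ge tz$ and consider the density of $Y_n$, which in the lattice case means its point masses divided by $\ell$. By Fourier inversion this density has Lipschitz constant at most $\int|k|\,\mathrm e^{-ctk^2}dk\le C/t$.

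Consequently the law of $S$ restricted to $\Omega$ has a $\mu$-density with Lipschitz constant $CR/t$. On $[-x,x]$ this density differs from a constant $\rho$ by at most $CRx/t=Cz^{-0.03}$. Together with (13), this shows that on $[-x,x]$ the law of $S$ under $\hat P$ is within $Cz^{-0.515}$ of $\rho\mu$ in total variation. This proves the stated inequality.

Comparing total masses gives $\hat P(B_x)=2x\rho+o(x)$. The Berry–Esseen theorem gives $P(B_x)=2x\varphi(h)+o(x)$. Proposition 4(iii) then yields the bound on $\rho$. ∎

*Proof of Theorem 1.* Equation (4) is proved in Appendix B. To prove (5) we compare both ground state energies with a smoothed free energy.

Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\int\chi=1$ and $\int y^2\chi(y)\,dy=0$. Such a function changes sign. Put $w=\delta x$, where $\delta>0$ is a small constant, and define

$$\Phi(s)=\int|s-wy|\,\chi(y)\,dy,\qquad\psi(s)=\Phi(s)-|s|,$$

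$$\tilde F=w\ln\sum_\sigma\exp\Big[\frac1w\Big(U(\sigma)+\sum_a\Phi(S_a(\sigma))\Big)\Big].$$

The function $\psi$ vanishes outside $[-w,w]$ and satisfies $|\psi|\le Cw$. Also $|\Phi^{(k)}|\le C_kw^{1-k}$ for $k\ge1$.

*Step 1: the two laws give nearly the same $\tilde F$.* The $k$-th derivative of $\tilde F$ with respect to one bond strength $J/\sqrt z$ is bounded by $C_kw^{1-k}$. We replace the couplings one at a time and expand to order $m$. Each replacement changes $\mathbb E\tilde F$ by $O(z^{-(m+1)/2}w^{-m})$. There are $O(zN)$ bonds on average, so

$$\frac1M\big|\mathbb E\tilde F_\nu-\mathbb E\tilde F_G\big|\le Cz^{1/2-m/100}=o(1/z). \tag{14}$$

*Step 2: comparison with the ground state.* Let $\hat P_*$ be the law associated with a maximizer of $W$, which has deficit zero. Let $\hat P,\Delta,\Sigma$ refer to a sample from the Gibbs measure defining $\tilde F$. Then

$$\int\psi(S)\,d\hat P_*\le\frac1M\,\mathbb E[\tilde F-\max W]=\int\psi(S)\,d\hat P+w\Sigma-\Delta. \tag{15}$$

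Since $\Sigma\le\ln2/\alpha$, this implies $\Delta\le Cw\le1$.

Put $y=\max(w,\sqrt\Delta)$. Proposition 4 gives $\Sigma\le y^{6/5}$ and $\hat P(B_y)+\hat P_*(B_y)\le Cy$. Inserting these bounds in (15) gives $\Delta\le Cwy$. Hence $y\le Cw$, with $C$ independent of $\delta$.

We fix $\delta$ so that $y\le x$ and $|\psi|\le x$. Then $w\Sigma\le x^{11/5}=o(1/z)$, and Lemma 8 applies to both samples. Dropping the term $-\Delta$ in the upper bound, we get from (15)

$$\Big|\frac1M\,\mathbb E[\tilde F-\max W]-\varphi(h)\int\psi\,d\mu\Big|\le\frac\varepsilon2\,\varphi(h)\Big|\int\psi\,d\mu\Big|+o(1/z). \tag{16}$$

*Step 3: the integral.* The second derivative of $\psi$ is $2w^{-1}\chi(\cdot/w)$ minus twice the Dirac mass at $0$. Its Fourier transform is therefore determined by

$$\hat\psi(k)=\frac{2\,(1-\hat\chi(wk))}{k^2},\qquad\hat\psi(0)=w^2\int y^2\chi(y)\,dy=0 .$$

In the Gaussian case $\int\psi\,d\mu=\hat\psi(0)=0$. In the lattice case $w/\ell\to\infty$, and the Poisson summation formula gives

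$$\int\psi\,d\mu=\sum_{n\ne0}\hat\psi\Big(\frac{2\pi n}\ell\Big)\mathrm e^{2\pi inh/\ell}=\ell^2\,\mathcal B(h/\ell)+o(\ell^2).$$

We subtract the two versions of (16) and use (14). Since $e(z)=-\alpha\lim_NM^{-1}\mathbb E\max W$, this proves (5). ∎

### 4.2 Binary couplings on the Poissonian lattice

*Proof of Theorem 2.* Suppose that $h\sqrt z$ is an integer. The local limit theorem gives $P(S=0)=(1+o(1))\varphi(h)/\sqrt z$, uniformly for $|h|\le1$. We apply Proposition 4 with $x=z^{-1/2}$ and $t=1/z$. Every sample of deficit zero satisfies

$$\Big|\frac{\hat P(S=0)}{P(S=0)}-1\Big|\le\frac\varepsilon4,\qquad\Sigma\le z^{-3/5}. \tag{17}$$

(a) Let $\hat\sigma$ be the core part of a uniformly chosen ground state. Given $\hat\sigma$ and the disorder, the outer spins with $S_a=0$ are independent and uniform, and the others are determined. Thus

$$\mathbb E\ln\#\{\text{ground states}\}=M\big(\Sigma+\hat P(S=0)\ln2\big),$$

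and (17) gives the estimate on $s_0$. In particular,

$$f(z,0)-f(z,T)\ge Ts_0(z)\ge cT/\sqrt z. \tag{18}$$

For a bound in the other direction, write $Z=\sum_\sigma\mathrm e^{W/T}\prod_a(1+\mathrm e^{-2|S_a|/T})$. By Jensen's inequality, $\ln Z-\ln\sum_\sigma\mathrm e^{W/T}$ is at most the average of $\sum_a\mathrm e^{-2|S_a|/T}$ in the Gibbs measure of $H$.

The core marginal of this measure has density at most $\cosh(S_a/T)$ with respect to the one with site $a$ removed. So each term has mean at most $\int\mathrm e^{-|S|/T}dP$. By (8) this is at most $CT$ for $T\ge z^{-1/2}$. With Proposition 4(i) we obtain

$$\limsup_{z\to\infty}\,[f(z,0)-f(z,T)]\le CT^2\qquad(0<T\le1). \tag{19}$$

Suppose that a uniform expansion exists. The functions $f(z,\cdot)$ are continuous, so $f_0$ and $f_1$ are continuous as uniform limits. By (19), $f_0(0)-f_0(T)\le CT^2$. Take $T=r/\sqrt z$ with $r>0$ fixed, multiply (18) by $z$, and let $z\to\infty$. This gives $cr\le Cr^2$, which is false for small $r$.

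(b) We now display the dependence on $h$. The function $e(z,\cdot)$ is concave and $(1+\alpha)$-Lipschitz. Write $\nabla_\delta^2F(h)=F(h+\delta)+F(h-\delta)-2F(h)$.

Let $h_0\in z^{-1/2}\mathbb Z\cap[-1,1]$. Use a maximizer of $W$ at $h_0$ as a trial configuration at $h_0\pm\delta$. By (17), $\nabla^2_\delta e(z,h_0)\le-2c\delta/\sqrt z$ for every $\delta>0$. Thus the slope of $e(z,\cdot)$ drops by at least $2c/\sqrt z$ at $h_0$. By concavity, for $0<r<1$,

$$z\,\nabla_\delta^2e(z,h)\le-cr\qquad\text{if }\ \delta=r/\sqrt z\ \text{ and }\ |h-h_0|\le\delta/2. \tag{20}$$

Let $G$ be the Borel set of fields $h\in(-1,1)$ for which the expansion holds along integer $z$. Suppose that $G$ has positive measure. A subsequence of the functions $e(z,\cdot)$ converges to a concave extension of $e_0$, which is twice differentiable almost everywhere. Together with Egorov's theorem, this provides a compact set $G'\subset G$ of positive measure and a constant $\Lambda$ such that:

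- $z(e-e_0)\to e_1$ uniformly on $G'$, so that $e_1$ is uniformly continuous on $G'$;
- $|\nabla_\delta^2e_0(h)|\le\Lambda\delta^2$ whenever $h\in G'$ and $h\pm\delta\in[-1,1]$.

Fix $r$ and let $z\to\infty$. The fields allowed in (20) form a periodic set of density $r$ whose period tends to zero. Its intersection with $G'$ therefore has measure tending to $r|G'|$. The measure of $G'\setminus(G'\pm\delta)$ tends to zero. So for large $z$ some $h$ satisfies (20) with $h$ and $h\pm\delta$ all in $G'$. For this $h$,

$$-cr\ge z\,\nabla^2_\delta e(z,h)\ge-\Lambda r^2-o(1).$$

This is false for $r<c/\Lambda$. ∎

### 4.3 Even and odd connectivities

*Proof of Theorem 3.* The estimate at $T>0$ is proved in Appendix B. At $T=0$, put $\mathcal E_z=\sqrt z\,M^{-1}\mathbb E\max W$, and let $p_z=\hat P(S=0)$ for a maximizer of $W$. We use this maximizer as a trial configuration in two modified graphs. Let $n=\sqrt z\,S_a$ be the integer field at an outer site.

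First add a fresh bond to each outer site. On average this turns $|n|$ into $|n|+1_{n=0}$. Alternatively, delete a uniformly chosen bond from each outer site. On average this turns $|n|$ into $(1-1/z)|n|+1_{n=0}$. Hence, for every $z\ge2$,

$$\mathcal E_{z+1}\ge\mathcal E_z+p_z,\qquad\mathcal E_{z-1}\ge\Big(1-\frac1z\Big)\mathcal E_z+p_z. \tag{21}$$

For fixed $\sigma$, the variable $W(\sigma)$ is a function of $Mz$ independent signs. Each sign changes it by at most $2/\sqrt z$. The bounded differences inequality and a maximum over $2^N$ configurations give

$$0\le\frac{\mathcal E_z}{\sqrt z}-\int|S|\,dP\le\sqrt{2/\alpha},\qquad\int|S|\,dP\to\sqrt{2/\pi}.$$

In particular $|e(z)|\ge\alpha/2$ for large $z$.

For even $z$ we have $P(S=0)\sim\sqrt{2/(\pi z)}$. After enlarging $L(\varepsilon)$ if necessary, Proposition 4(iii) gives $p_z\ge(1-\varepsilon/3)\,\mathcal E_z/z$ for large even $z$. We use (21) at $z$ for the lower bounds below, and at $z\pm1$ for the upper bounds:

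$$1+\frac{1-\varepsilon/3}z\le\frac{\mathcal E_{z+1}}{\mathcal E_z}\le1+\frac1z,\qquad1-\frac\varepsilon{3z}\le\frac{\mathcal E_{z-1}}{\mathcal E_z}\le1 .$$

Since $e(z)=-\alpha\lim_N\mathcal E_z/\sqrt z$, it follows that

$$\frac{1-2\varepsilon/3}{2z}-O(z^{-2})\le\frac{e(z\pm1)}{e(z)}-1\le\frac1{2z}+O(z^{-2}).$$

This implies (6). ∎

### 4.4 Conclusions

On the Poissonian lattices satisfying (3), the ground state energy at order $1/z$ is not determined by any finite number of orders of the expansion at positive temperature. This holds whether or not the divergences of the coefficients cancel. The missing information is the span of the couplings, which enters through the density of outer fields at zero.

The identification of $\lim_{T\to0}f_1(T)$ with the ground state correction therefore cannot extend to all Poissonian lattices, even those that differ from an Erdős–Rényi graph in a small fraction of their sites and bonds. For the Erdős–Rényi graph itself it must rest on a further property, and the pseudogap of the local fields is the natural candidate.

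## Appendix A. Lattice laws with Gaussian moments

Let $m$ be even, and let $v$ be the vector of the Gaussian moments of orders $2,4,\dots,m$. It lies in the interior of the convex hull of $\{(y^2,y^4,\dots,y^m):y\in\mathbb Q\}$. Otherwise a separating hyperplane would give a nonzero nonnegative polynomial with nonpositive Gaussian mean.

Hence $v$ is interior to the convex hull of finitely many such points. Let $1/b$ be a common denominator of the corresponding $y$'s. Let $v'$ be the moment vector of the uniform law on $\{0,\pm b\}$. For small $p>0$, the point $(v-pv')/(1-p)$ lies in the same hull. It is thus the moment vector of a symmetric law on finitely many points of $b\mathbb Z$. Mixing this law with the uniform law on $\{0,\pm b\}$, with weights $1-p$ and $p$, gives the required law.

## Appendix B. The estimates at positive temperature

Fix $T>0$. The derivatives of $F=T\ln Z$ with respect to the bond strengths are cumulants of bounded variables, multiplied by powers of $T$. Each derivative is therefore bounded by a constant depending only on $T$ and on its order.

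*Proof of (4).* Both laws are symmetric, so their moments agree up to order $m+1$. By Taylor's formula, replacing one coupling changes $\mathbb EF$ by $O(z^{-(m+2)/2})$. There are $O(zN)$ bonds on average. ∎

*Proof of the first claim of Theorem 3.* Give each outer site $z+1$ bonds, with strengths $\pm\sqrt{v_1},\dots,\pm\sqrt{v_{z+1}}$. Move $v$ linearly from $(1/z,\dots,1/z,0)$ to the constant vector with entries $1/(z+1)$. Let $\partial_{ak}$ be the derivative with respect to the strength of bond $k$ at site $a$. Averaging over the sign of this bond gives

$$\frac{\partial\,\mathbb EF}{\partial v_k}=\frac12\sum_a\mathbb E\,\partial_{ak}^2F\big|_{J_{ak}=0}+O(M/z).$$

Let $k'\ne k$. Setting also $J_{ak'}=0$ changes each term by $O(1/z)$, again by symmetry of the sign. Once both couplings vanish, the bonds $k$ and $k'$ of site $a$ are exchangeable. Hence the derivatives with respect to $v_k$ and $v_{k'}$ differ by $O(M/z)$.

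Along the path $\sum_kv_k$ is constant, and the total variance transferred is $1/(z+1)$. Thus $\mathbb EF$ changes by $O(M/z^2)$. ∎
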